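\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Hc}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Elementary Proof of the Viscosity Property\\ in Dam Management with Hawkes Rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent
{\bf Abstract} Clustered rainfall can be modelled by a marked Hawkes process, and running a dam is then an optimal switching problem with a constrained outflow. Assuming a dynamic programming principle, Di Girolami, Ga\"igi, Ly Vath and Scotti showed that its value functions are viscosity solutions of a Hamilton--Jacobi--Bellman system. We give an elementary proof without that assumption. We keep their hypothesis that the minimal outflow is strictly below the maximal one, and we complete their model by stopping the outflow when the reservoir is empty. Between two rains, the dam can be steered to a fixed countable set of states at an arbitrarily small loss. This replaces measurable selection and reduces the theorem to the chain rule along deterministic paths. The law of the marks may have atoms. Continuity of the value functions is not used, and an example shows that it can fail.

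\medskip\noindent
{\bf Keywords}: Hawkes processes, dam management, optimal switching, viscosity solutions.\par}

\section{Introduction}

A dam exposed to long droughts and bursts of storms must store water while keeping room for the next flood. Di Girolami, Ga\"igi, Ly Vath and Scotti \cite{DGLS} study this trade-off with rainfall driven by a marked Hawkes process \cite{Haw}. The manager switches a turbine on and off, operates a spillway, and must maintain a minimal flow in dry periods. Their main result \cite[Theorem 4.1]{DGLS} is that the value functions solve the Hamilton--Jacobi--Bellman (HJB) system in the viscosity sense.

Their proof uses It\^o's formula, exit times from small balls, and an estimate of those exit times. It rests on a dynamic programming principle (DPP) at arbitrary stopping times, which they assume \cite[Proposition 3.1 and Remark 3.3]{DGLS}, pointing to \cite{GLS} for an argument in a related model. The difficulty in such a principle is to choose nearly optimal controls measurably in the initial state.

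This choice is usually made with the theory of analytic sets \cite{BS}, or from some regularity in the initial state. Bouchard and Touzi \cite{BT} use semicontinuity of the payoff and a countable covering. For Hawkes jump-diffusions with a finite horizon and bounded continuous rewards, Li, Wang and Xi \cite{LWX} recently proved a DPP, and Li and Wang \cite{LW} added stopping and a viscosity characterization. Both papers first prove, by coupling, that the value function is continuous. For the dam, continuity can fail (Section \ref{sec:example}).

We use a feature of the dam itself. In dry weather the manager can reach a whole interval of water levels. The suprema of an arbitrary real function over nondegenerate intervals can all be computed on one countable set. It is therefore enough to choose nearly optimal plans at countably many states and to steer to them. This shows that the value function is the value of a deterministic problem, after which both viscosity inequalities follow from one application of the chain rule. No selection theorem, coupling, stochastic It\^o formula or exit-time estimate is needed.

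The reduction to a deterministic problem between jumps is classical: see Yushkevich \cite{Yus}, Davis \cite{Dav} and B\"auerle and Rieder \cite{BR}. Davis and Farid \cite{DF} develop viscosity solutions for such piecewise deterministic problems. Our last step is the usual argument of deterministic control, with semicontinuous envelopes as in \cite{BCD}, and Lemma \ref{lem:count} is an elementary fact in the spirit of Doob's separability \cite{Doob}. Our contribution is the steering argument, which makes this scheme work for the dam without regularity of the value function. All these steps are proved below.

Section \ref{sec:model} recalls the model. Section \ref{sec:control} states the control problem and gives the steering argument. Section \ref{sec:visc} proves the theorem, Section \ref{sec:example} gives the example, and Section \ref{sec:end} concludes.

\section{The rainfall and dam model}\label{sec:model}

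Fix $h_0<0<h_-<h_+<h^{max}$, constants $a,b,c>0$, and a probability $\pi$ on $(0,\infty)$. For each initial intensity $\ell\ge b$ we are given a space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. Rains fall at times $0<\Theta_1<\Theta_2<\cdots\to\infty$ with marks $z_n$, and $Z_t=\sum_n z_n\1_{\Theta_n\le t}$ is adapted. The level $H$ and the intensity $\lambda$ satisfy
\[
dH_t=-u_t\1_{H_t>0}\,dt+dZ_t,\qquad d\lambda_t=a(b-\lambda_t)\,dt+c\,dZ_t,\qquad (H_0,\lambda_0)=(h,\ell).
\]
The total outflow is
\[
u_t=I_{t-}\,\varphi(H_{t-})+\beta_t\sqrt{2g(H_{t-}-h_0)},\qquad \varphi(h)=\frac{\mathcal E}{Sg(1-\chi)(h-h_0)},
\]
where $I_t\in\{0,1\}$ is the turbine status, $\beta_t$ is the spillway opening, and $\mathcal E,S,g,1-\chi$ are positive constants. The rainfall has compensator $\lambda_{t-}\pi(dz)\,dt$, which means that
\begin{equation}\label{comp}
\E\sum_{n\ge1}\xi(\Theta_n,z_n)=\E\int_0^\infty\!\!\int\xi(t,z)\,\pi(dz)\,\lambda_{t-}\,dt
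\end{equation}
for every predictable $\xi\ge0$. The filtration $\mathbb F$ may be larger than that of $Z$.

Without rain, the intensity and its integral are
\[
\ell_t=b+(\ell-b)e^{-at},\qquad \Lambda_t=\int_0^t\ell_s\,ds .
\]
Put $\Theta_0=0$ and $\sigma_n=\Theta_{n+1}-\Theta_n$, and start $\ell_t$ from $\lambda_{\Theta_n}$. Then \eqref{comp} gives
$\mathbb P(\sigma_n\le t,\,z_{n+1}\in B\mid\mathcal F_{\Theta_n})=\pi(B)\int_0^t\ell_s\,\mathbb P(\sigma_n\ge s\mid\mathcal F_{\Theta_n})\,ds$.
Solving this linear equation, we obtain
\begin{equation}\label{law}
\mathbb P(\sigma_n\in ds,\ z_{n+1}\in dz\mid\mathcal F_{\Theta_n})=\ell_se^{-\Lambda_s}\,ds\,\pi(dz).
\end{equation}

\section{The constraints and the optimal control problem}\label{sec:control}

Write $x=(i,h,\ell)$ for a state, $x'=(1-i,h,\ell)$ for the state after a switch, and $X=(I,H,\lambda)$. Given a minimal flow $\mu\ge0$ and a drought threshold $\underline\ell$, the outflow must lie between
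\[
m(x)=i\varphi(h)+(\mu-i\varphi(h))^+\1_{\ell\le\underline\ell}
\quad\text{and}\quad
M(x)=i\varphi(h)+\beta^{max}\sqrt{2g(h-h_0)} .
\]
We assume $m<M$, which is the hypothesis $\beta^{min}<\beta^{max}$ of \cite{DGLS}. For $h\in[0,h^{max}]$, both functions are bounded and Lipschitz in $h$, uniformly in $\ell$. The running reward
\[
G(x)=i\mathcal E-f_+\big((h-h_+)^+\big)-f_-\big((h_--h)^+\big)
\]
is bounded and continuous there, since the penalties $f_\pm$ are Lipschitz.

A control $\alpha$ consists of a predictable outflow $u$ and a nondecreasing sequence of stopping times $\tau_k\to\infty$ at which $I$ switches. Put $N_t=\sum_k\1_{\tau_k\le t}$ and $T=\inf\{t\ge0:H_t\ge h^{max}\}$. The control is admissible if $m(X_{t-})\le u_t\le M(X_{t-})$ for almost every $t<T$. For $\rho>0$, $\kappa\ge0$ and $P\in\mathbb R$, set
\[
\mathcal J(x,\alpha)=\E\Big[\int_{[0,T)}e^{-\rho t}\big(G(X_t)\,dt-\kappa\,dN_t\big)-Pe^{-\rho T}\Big],
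\qquad v_i(h,\ell)=v(x)=\sup_\alpha\mathcal J(x,\alpha).
\]

\begin{Remark}\label{rem:conv}
Three points in the formulation of \cite{DGLS} need a convention.

(a) That paper does not specify what happens at $H=0$. We stop the outflow there. On $\{h=0\}$ one may also replace $G$ by any bounded Borel function, for instance to cancel the revenue, without changing the proofs in Sections \ref{sec:control} and \ref{sec:visc}.

(b) We define $T$ with $t\ge0$ instead of $t>0$. This matters only for $h=h^{max}$, where it gives the boundary condition stated in \cite{DGLS}.

(c) Our $m$ is the one in the HJB equation \cite[(4.13)]{DGLS}. The constraint \cite[(3.6)]{DGLS}, read literally, multiplies the second term of $m$ by $\sqrt{2g(h-h_0)}$. The proofs apply equally to that choice of $m$.
\end{Remark}

The theorem concerns $\mathring D=(0,h^{max})\times(b,\infty)$, and $\lambda$ stays above $b$ if it starts there. We therefore take $\ell>b$ from now on, and put $\Xc=\{0,1\}\times[0,h^{max})\times(b,\infty)$. Let $C=\max(|P|,\sup_\Xc|G|/\rho)$. Let $\Wc$ be the set of Borel functions $w:\Xc\to[-C,C]$, each extended by $-P$ to $h\ge h^{max}$, and write
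\[
\Kc w(x)=\ell\int w(i,h+z,\ell+cz)\,\pi(dz).
\]

\subsection{The problem between two rains}

A \emph{plan} $\gamma$ from $x\in\Xc$ is a deterministic control that is admissible when $Z\equiv0$. We write $N^\gamma$ for its switch counter and $\gamma_t=(i_t,h_t,\ell_t)\in\Xc$ for its state after any switches at time $t$. With $q_t=e^{-\rho t-\Lambda_t}$ and $w\in\Wc$, define
\[
R_t(\gamma,w)=\int_0^tq_s\,(G+\Kc w)(\gamma_s)\,ds-\kappa\int_{[0,t]}q_s\,dN^\gamma_s,
\qquad \Tc w(x)=\sup_\gamma R_\infty(\gamma,w).
\]
Since $|G+\Kc w|\le C(\rho+\ell)$, the first integral is at most $C(1-q_t)$ in absolute value. Hence $|\Tc w|\le C$, the lower bound coming from a plan without switches.

Put $A_t(\gamma)=R_t(\gamma,w)+q_t\,\Tc w(\gamma_t)$. This is the supremum of $R_\infty(\cdot,w)$ over the plans obtained by following $\gamma$ up to $t$ and then any plan from $\gamma_t$. That family contains $\gamma$ and shrinks as $t$ grows. Together with the preceding bound, this gives
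\begin{gather}
\Tc w(x)\ \ge\ A_s(\gamma)\ \ge\ A_t(\gamma)\ \ge\ R_\infty(\gamma,w)\qquad(0\le s\le t),\label{mono}\\
\Big|A_t(\gamma)-\Tc w(\gamma_t)+\kappa\int_{[0,t]}q_s\,dN^\gamma_s\Big|\le2C(1-q_t).\label{small}
\end{gather}
Neither statement needs $\Tc w$ to be measurable.

\subsection{Steering to a countable set}

\begin{Lemma}\label{lem:count}
For every function $\psi:[0,h^{max})\to\mathbb R$ there is a countable set $\Sigma$ such that $\sup_L\psi=\sup_{L\cap\Sigma}\psi$ for every interval $L\subset[0,h^{max})$ containing a rational number.
\end{Lemma}

\begin{proof}
For rationals $r,s$, consider the set $\{p\ge s:\psi(p)>r\}$. If it is nonempty, put in $\Sigma$ its minimum or, failing that, a sequence in it decreasing to its infimum. Treat $\{p\le s:\psi(p)>r\}$ symmetrically. If $s,p\in L$ and $\psi(p)>r$, then $\Sigma$ has a point between $s$ and $p$, endpoints included, at which $\psi>r$. This point lies in $L$.
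\end{proof}

A \emph{rule} $\Gamma$ assigns to each $x\in\Xc$ a plan from $x$ whose outflow and switch counter are Borel in $(x,t)$. By Fubini's theorem, $R_\infty(\Gamma(x),w)$ is then Borel in $x$.

\begin{Proposition}\label{prop:steer}
If $w\in\Wc$, then $\Tc w\in\Wc$. Moreover, for each $\eps>0$ there is a rule $\Gamma$ with $R_\infty(\Gamma(x),w)\ge\Tc w(x)-\eps$ for all $x\in\Xc$.
\end{Proposition}

\begin{proof}
For $\theta\in[0,1]$, the \emph{$\theta$-plan} from $x$ never switches and has outflow $(1-\theta)m+\theta M$. Its level $h^\theta_t(x)$ solves a scalar equation that is Lipschitz in $h$, stopped at $0$. It is therefore jointly Borel, and continuous and nonincreasing in $\theta$. By comparison of solutions, any plan from $x$ without a switch on $[0,t]$ satisfies
\[
h_t\in L_t(x):=[h^1_t(x),h^0_t(x)] .
\]
For small $t>0$ this interval contains a rational: it is $\{0\}$ if $h=0$, and it has positive length if $h>0$, because $m<M$.

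For each $j\in\{0,1\}$ and rational $r>b$, apply Lemma \ref{lem:count} to $\Tc w(j,\cdot,r)$. Call the resulting states $y=(j,p,r)$, $p\in\Sigma$, \emph{targets}. There are countably many. For each target $y$ and integer $k\ge1$, fix a plan $\gamma^{y,k}$ from $y$ with $R_\infty(\gamma^{y,k},w)\ge\Tc w(y)-1/k$.

Define $\Gamma^{y,k}(x)$ as follows. Suppose that $\ell_t=r$ at some time $t>0$, necessarily unique, and that $p\in L_t(j,h,\ell)$. Switch at time $0$ if $i\ne j$. Then follow the $\theta$-plan with the least $\theta$ that reaches $y$ at time $t$, and continue with $\gamma^{y,k}$. For all other $x$, use the $0$-plan. This is a rule, because the least $\theta$ exists and is at most $\theta_0$ exactly when $h_t^{\theta_0}(j,h,\ell)\le p\le h_t^0(j,h,\ell)$. We claim that
\begin{equation}\label{countable}
\Tc w(x)=\sup_{y,k}R_\infty(\Gamma^{y,k}(x),w).
\end{equation}

Let $\gamma$ be any plan from $x$, and let $j=i_0$. Since $\ell_t$ is strictly decreasing, there are arbitrarily small $t>0$ such that $\ell_t$ is rational and $\gamma$ has no switch in $(0,t]$. Then $h_t\in L_t(j,h,\ell)$. So there is a target $y=(j,p,\ell_t)$ with $p\in L_t(j,h,\ell)$ and $\Tc w(y)\ge\Tc w(\gamma_t)-t$. The plan $\bar\gamma$ that steers to $y$ and never switches after time $0$ pays no more for switching than $\gamma$. By \eqref{small} and \eqref{mono},
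\begin{align*}
R_\infty(\Gamma^{y,k}(x),w)+\tfrac1k\ \ge\ A_t(\bar\gamma)&\ \ge\ A_t(\gamma)-t-4C(1-q_t)\\
&\ \ge\ R_\infty(\gamma,w)-t-4C(1-q_t).
\end{align*}
Letting $k\to\infty$ and $t\to0$ proves \eqref{countable}. Thus $\Tc w$ is Borel. To obtain $\Gamma$, enumerate the rules $\Gamma^{y,k}$ and use at $x$ the first one whose reward exceeds $\Tc w(x)-\eps$.
\end{proof}

\section{The value functions as viscosity solutions}\label{sec:visc}

For a $C^1$ function $\phi$ and a bounded Borel function $\psi$, put
\[
\Hc[\phi,\psi]=(\rho+\ell)\phi-a(b-\ell)\,\partial_\ell\phi+\min_{m\le u\le M}u\,\partial_h\phi-\Kc\psi-G .
\]
The minimum equals $m(\partial_h\phi)^+-M(\partial_h\phi)^-$. Hence the HJB system \cite[(4.13)]{DGLS} is
\begin{equation}\label{HJB}
\min\big\{\Hc[v,v](x)\ ;\ v(x)-v(x')+\kappa\big\}=0,\qquad x\in\{0,1\}\times\mathring D .
\end{equation}
We first show that $v$ is the value of a deterministic problem. This is the only probabilistic step.

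\begin{Proposition}\label{prop:fix}
We have $v\in\Wc$ and $v=\Tc v$.
\end{Proposition}

\begin{proof}
Let $w_0=-C$ on $\Xc$ and $w_{k+1}=\Tc w_k$. By Proposition \ref{prop:steer} and the monotonicity of $\Tc$, the $w_k$ increase to some $w\in\Wc$. Monotone convergence gives $\Tc w=\sup_\gamma\sup_kR_\infty(\gamma,w_k)=w$. It remains to show that $v=w$.

Fix $x\in\Xc$ and an admissible control $\alpha$. Let $Y_0=x$ and $Y_n=(I_{\Theta_n-},H_{\Theta_n},\lambda_{\Theta_n})$ for $n\ge1$. Set
\[
\Delta_n=\int_{[\Theta_n,\Theta_{n+1})}e^{-\rho t}\big(G(X_t)\,dt-\kappa\,dN_t\big)+e^{-\rho\Theta_{n+1}}w(Y_{n+1})-e^{-\rho\Theta_n}w(Y_n)
\]
on $\{\Theta_n<T\}$, and $\Delta_n=0$ elsewhere. The dam can fail only at a rain, and then $w=-P$. The partial sums of the $\Delta_n$ telescope, and they are bounded apart from the switching costs, which are monotone. Therefore
\begin{equation}\label{tele}
\mathcal J(x,\alpha)-w(x)=\sum_{n\ge0}\E\Delta_n .
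\end{equation}

\emph{Upper bound.} Fix an outcome with $\Theta_n<T$. On $[\Theta_n,\Theta_{n+1})$ the path follows some plan $\gamma$ from $Y_n$. Extend it without further switches, so that $\gamma_{\sigma_n}=X_{\Theta_{n+1}-}$. By \eqref{mono}, $A=A(\gamma)$ is nonincreasing and $A_0\le w(Y_n)$. Since $e^{\Lambda_s}(A_s-R_s)=e^{-\rho s}w(\gamma_s)$, Riemann--Stieltjes integration by parts gives
\begin{align*}
0&\ge A_0-w(Y_n)+\int_0^{\sigma_n}e^{\Lambda_s}\,dA_s\\
&=e^{-\rho\sigma_n}w(\gamma_{\sigma_n})-w(Y_n)+\int_0^{\sigma_n}e^{-\rho s}(G+\Kc w-\ell_sw)(\gamma_s)\,ds-\kappa\int_{[0,\sigma_n)}e^{-\rho s}\,dN^\gamma_s .
\end{align*}
The integrand $e^{\Lambda}$ is continuous, so $A$ need not be right-continuous. Multiplying by $e^{-\rho\Theta_n}$, we get
\[
\Delta_n\le e^{-\rho\Theta_{n+1}}\big(w(Y_{n+1})-w(X_{\Theta_{n+1}-})\big)-\int_{\Theta_n}^{\Theta_{n+1}}e^{-\rho t}(\Kc w-\lambda_{t-}w)(X_{t-})\,dt .
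\]
The right side has mean zero on $\{\Theta_n<T\}$, by \eqref{comp} applied to the positive and negative parts of
\[
\xi(t,z)=\1_{\Theta_n<T}\,\1_{\Theta_n<t\le\Theta_{n+1}}\,e^{-\rho t}\big(w(I_{t-},H_{t-}+z,\lambda_{t-}+cz)-w(X_{t-})\big).
\]
By \eqref{tele}, $\mathcal J(x,\alpha)\le w(x)$.

\emph{Lower bound.} Let $\Gamma_n$ be the rule of Proposition \ref{prop:steer} with error $2^{-n}\eps$. On $[\Theta_n,\Theta_{n+1})$, as long as the dam stands, follow the plan $\Gamma_n(Y_n)$. This defines an admissible control $\alpha$, because rules are Borel and $Y_n$ is $\mathcal F_{\Theta_n}$-measurable. By \eqref{law}, on $\{\Theta_n<T\}$,
\[
\E[\Delta_n\mid\mathcal F_{\Theta_n}]=e^{-\rho\Theta_n}\big(R_\infty(\Gamma_n(Y_n),w)-w(Y_n)\big)\ge-2^{-n}\eps .
\]
By \eqref{tele}, $\mathcal J(x,\alpha)\ge w(x)-2\eps$.
\end{proof}

\subsection{Existence of solutions}

Let $v_*$ and $v^*$ be the lower and upper semicontinuous envelopes of $v$ on $\{0,1\}\times[0,\infty)\times(b,\infty)$.

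\begin{Theorem}\label{thm}
Consider the model of Sections \ref{sec:model} and \ref{sec:control}, with $m<M$ and the conventions of Remark \ref{rem:conv}. Then $v_i(h^{max},\ell)=-P$, and $v$ is a viscosity solution of \eqref{HJB}. That is, for $\hat x\in\{0,1\}\times\mathring D$ and $\phi$ of class $C^1$ near $\hat x$:
\begin{itemize}
\item[(i)] if $v_*-\phi$ has a local minimum equal to $0$ at $\hat x$, then
\[\min\big\{\Hc[\phi,v_*](\hat x)\ ;\ v_*(\hat x)-v_*(\hat x')+\kappa\big\}\ge0;\]
\item[(ii)] if $v^*-\phi$ has a local maximum equal to $0$ at $\hat x$, then
\[\min\big\{\Hc[\phi,v^*](\hat x)\ ;\ v^*(\hat x)-v^*(\hat x')+\kappa\big\}\le0.\]
\end{itemize}
\end{Theorem}

\begin{proof}
The boundary condition holds because $T=0$ when $h=h^{max}$. By Proposition \ref{prop:fix}, we may use \eqref{mono} and \eqref{small} with $w=\Tc w=v$.

Let $x_k\to\hat x=(i,\hat h,\hat\ell)$, and let $\gamma^k$ be plans from $x_k$ without a switch on $[0,t]$. For small $t$ and large $k$, they stay as close to $\hat x$ as we wish on $[0,t]$. The chain rule gives
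\begin{equation}\label{chain}
\phi(x_k)-R_t(\gamma^k,v)-q^k_t\,\phi(\gamma^k_t)=\int_0^tq^k_sB^k_s\,ds,
\end{equation}
where the functions
\[
B^k_s=\big[(\rho+\ell)\phi-a(b-\ell)\,\partial_\ell\phi+u^k_s\,\partial_h\phi-\Kc v-G\big](\gamma^k_s)
\]
are uniformly bounded.

Only two ingredients may be discontinuous in the state: $\Kc v$ and the indicator in $m$. For the first, $\Kc v_*\le\Kc v\le\Kc v^*$, and these bounds are respectively lower and upper semicontinuous by Fatou's lemma. For the second, at each small $s>0$ we have $\1_{\ell^k_s\le\underline\ell}=\1_{\hat\ell\le\underline\ell}$ for large $k$. This holds even when $\hat\ell=\underline\ell$, because $\lim_k\ell^k_s<\hat\ell$. Hence, given $\eps>0$, for all small $t$ and almost every $s\le t$,
\begin{equation}\label{low}
\liminf_kB^k_s\ge\Hc[\phi,v^*](\hat x)-\eps .
\end{equation}
If the $\gamma^k$ are $\theta$-plans, with $\theta=0$ when $\partial_h\phi(\hat x)\ge0$ and $\theta=1$ otherwise, we also have
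\begin{equation}\label{up}
\limsup_kB^k_s\le\Hc[\phi,v_*](\hat x)+\eps .
\end{equation}

\emph{Supersolution property.} An immediate switch gives $v(x)\ge v(x')-\kappa$ on $\Xc$, so $v_*(\hat x)\ge v_*(\hat x')-\kappa$. Choose $x_k\to\hat x$ with $v(x_k)\to v_*(\hat x)$, and take the $\theta$-plans just described. By \eqref{mono} and $v\ge\phi$ near $\hat x$, the left side of \eqref{chain} is at least $\phi(x_k)-v(x_k)$, which tends to $0$. Fatou's lemma and \eqref{up} give $\Hc[\phi,v_*](\hat x)\ge-\eps$ for every $\eps>0$.

\emph{Subsolution property.} Choose $x_k\to\hat x$ with $v(x_k)\to v^*(\hat x)$, and plans $\gamma^k$ from $x_k$ with $R_\infty(\gamma^k,v)\ge v(x_k)-1/k$. Cancel simultaneous switches in pairs, which does not lower the reward. Let $s_k\in[0,\infty]$ be the first switching time of $\gamma^k$.

If $s_k\to0$ along a subsequence, then $\gamma^k_{s_k}\to\hat x'$ along it. By \eqref{mono} and \eqref{small},
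\[
v(x_k)-1/k\le A_{s_k}(\gamma^k)=v(\gamma^k_{s_k})-\kappa+o(1),
\]
so $v^*(\hat x)\le v^*(\hat x')-\kappa$.

Otherwise, \eqref{chain} applies for all small $t$ and large $k$. By \eqref{mono} and $v\le\phi$ near $\hat x$, its left side is at most $\phi(x_k)-v(x_k)+1/k$, which tends to $0$. Fatou's lemma and \eqref{low} give $\Hc[\phi,v^*](\hat x)\le\eps$ for every $\eps>0$.
\end{proof}

\begin{Remark}[The inequalities of \cite{DGLS}]
In \cite{DGLS}, the test function touches $v$ itself, and a pair $\phi=(\phi_0,\phi_1)$ replaces $v$ in the integral and switching terms. That version follows from ours. If $\phi$ is $C^1$ and $\phi\le v$ everywhere, with equality at $\hat x$, then $\phi\le v_*$ with equality at $\hat x$. Replacing $v_*$ by $\phi$ can therefore only increase both terms in (i). The case $\phi\ge v$ is symmetric.
\end{Remark}

\begin{Remark}[Predictable switching times]
The admissible class \cite[(3.7)]{DGLS} allows all stopping times, but \cite[Remark 3.1]{DGLS} treats them as predictable. The theorem also holds for that smaller class.

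By \eqref{comp}, predictable times almost surely avoid the rains. Define $\Tc^\circ$ like $\Tc$, using only plans without a switch at time $0$. Proposition \ref{prop:steer} holds for $\Tc^\circ$: keep the same targets, and use the $0$-plan when $j\ne i$. In the proof of Proposition \ref{prop:fix}, construct $w=\Tc^\circ w$ and replace $w(Y_0)$ by $\Tc w(x)$.

The function $R_t(\gamma,w)+q_tw(\gamma_t)$ is still nonincreasing, being the supremum of the rewards of the plans equal to $\gamma$ on $[0,t]$. At $t=0$ it equals $w(Y_n)$ if $n\ge1$, and it is at most $\Tc w(x)$ if $n=0$. So the upper bound is unchanged. In the lower bound, use rules for $\Tc^\circ$ when $n\ge1$. Almost surely, $N_t-N_{\Theta_n}$ is then a Borel function of $(Y_n,t-\Theta_n)$ on $(\Theta_n,\Theta_{n+1}]$, so $N$ and the $\tau_k$ are predictable. Hence the value is $v=\Tc w$.

Finally, $v_*\le w\le v$. For the first inequality, let $t\downarrow0$ in $w(x)\ge R_t(\gamma,w)+q_tv(\gamma_t)$, where $\gamma$ is the $0$-plan. The proof of Theorem \ref{thm} thus applies with $R_t(\cdot,w)$ and $\Kc w$ in place of $R_t(\cdot,v)$ and $\Kc v$.
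\end{Remark}

\section{A discontinuous example}\label{sec:example}

Continuity of $v$ is left open in \cite{DGLS}. It can fail inside $\mathring D$. Take $P=\mu=0$, $f_-=0$, $f_+(y)=y$ and $\kappa\ge\mathcal E/\rho$. Let $\pi$ be the point mass at $h^{max}-\hat h$, where $0<\hat h<h_+$, and fix $\ell>b$. From $(0,\hat h,\ell)$, releasing nothing earns $0$, because the first rain ends the problem. Thus $v_0(\hat h,\ell)\ge0$.

Let $d=(h^{max}-h_+)/3$ and choose $\delta>0$ with $2\delta\sup_\Xc M\le d$. Start from $(0,h,\ell)$ with $(\hat h-d)^+<h<\hat h$. The revenue never exceeds the cost of the first switch. With a probability $p>0$ that depends neither on $h$ nor on the control, $\Theta_1<\delta$ and $\Theta_2>2\delta$. On that event the dam survives the first rain, and $H\ge h_++d$ on $[\delta,2\delta]$. Hence $v_0(h,\ell)\le-p\,d\,\delta e^{-2\rho\delta}$, and $v_0$ is discontinuous at $(\hat h,\ell)$.

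\section{Concluding Remarks}\label{sec:end}

The viscosity property of the dam problem follows from the compensation formula and deterministic calculus. The steering argument uses three features of the model: the controlled level is one-dimensional, the outflow ranges over a nondegenerate interval, and the intensity decreases strictly between rains. As in \cite{DGLS}, the boundary condition is a value at $h=h^{max}$ rather than a limit from inside, and the theorem makes no claim of uniqueness.

\end{document}
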